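\documentclass[english]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Merge}{\textit{Merge}}
\newcommand{\Chain}{\textit{Chain}}

\begin{document}
\begin{frontmatter}
\title{Approximate dynamic programming in $\Ot(n/\eps)$ time and conditional
lower bounds for the Penalized Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the 0--1 Penalized Knapsack Problem (PKP), a subset of $n$ items is packed
into a knapsack of capacity $c$ and earns its total profit less its largest
penalty. Della Croce, Pferschy and Scatamacchia solved PKP in $O(nc+n\log n)$
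time, ruled out a bounded approximation ratio unless
$\mathcal{P}=\mathcal{NP}$, and gave fully polynomial time approximation schemes
(FPTASs) for four special cases. We present two deterministic algorithms that run
in $\Ot(n/\eps)$ time on every instance. The first reaches at least the optimal
value with weight at most $(1+\eps)c$. The second respects the capacity and loses
at most an $\eps$-fraction of the profit that an optimal solution collects besides
its item of largest penalty. This gives an $\Ot(n/\eps)$ time FPTAS in the four
special cases, and hence for the ordinary knapsack problem. Under the Strong
Exponential Time Hypothesis, neither guarantee can be obtained in
$O((n/\eps)^{1-\delta})$ time, and no bounded ratio can be obtained in
$O((nc)^{1-\delta})$ time, for any $\delta>0$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The 0--1 Penalized Knapsack Problem (PKP) of Ceselli and Righini \cite{CR}
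extends the 0--1 Knapsack Problem (KP) by giving every item a penalty. The largest
penalty among the packed items is deducted from their total profit. Once the items
are ordered by penalty, PKP amounts to $n$ knapsack problems, one for each prefix
of the order.

Della Croce, Pferschy and Scatamacchia \cite{DPS} showed that one run of the
classical dynamic program serves all these prefixes, which solves PKP in
$O(nc+n\log n)$ time for $n$ items and capacity $c$. They also proved that no
polynomial algorithm has a bounded approximation ratio unless
$\mathcal{P}=\mathcal{NP}$, and identified four classes of instances with a fully
polynomial time approximation scheme (FPTAS). Their scheme calls an FPTAS for KP
$n$ times. Running the dynamic program on rounded data is also quadratic in $n$:
the rounding errors of the items add up, so that about $n/\eps$ states are needed
per item.

More is known for KP. It has an FPTAS with running time $\Ot(n+\eps^{-2})$
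\cite{CLMZa,Mao}, where $\Ot$ hides factors polylogarithmic in $n/\eps$. Chen,
Lian, Mao and Zhang \cite{CLMZd} recently replaced the exponent $2$ by that of
$(\min,+)$-convolution, which is at most $1.961$ for polynomially bounded entries
\cite{Zhou}. To our knowledge, the best bound that is near-linear in $1/\eps$ is
Chan's $\Ot(n^{3/2}/\eps)$ \cite{Chan18}. Whether $\Ot(n/\eps)$ is possible for KP
was asked in \cite{CLMZa}; see also \cite{CLMZc}.

Our main result (Theorem~\ref{th:table}) is that the whole dynamic programming
table, for all prefixes and all capacities, can be computed at any given
resolution in time near-linear in its size. Errors occur in the weights only, or
in the profits only, and the algorithm is deterministic. For PKP we obtain the
following.
\begin{enumerate}
\item On every instance, $\Ot(n/\eps)$ time suffices to reach at least the optimal
value with weight at most $(1+\eps)c$ (Theorem~\ref{th:pkp}). For $\eps=1/(c+1)$
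this is the exact bound of \cite{DPS} up to logarithmic factors, which is thus
extended to every accuracy.
\item The guarantee of the approximation algorithm of \cite{DPS} can be achieved
in $\Ot(n/\eps)$ time (Theorem~\ref{th:pkp}). All four special cases get an FPTAS
with this running time (Proposition~\ref{pr:cases}). Taking all penalties equal to
zero answers the above question on KP.
\item Under the Strong Exponential Time Hypothesis (SETH), the two bounds of
Theorem~\ref{th:pkp} cannot be improved by a polynomial factor, whatever the
polynomial relation between $n$ and $1/\eps$. The same holds for the exact
$O(nc)$ bound, even if only a bounded approximation ratio is required
(Theorem~\ref{th:lower}).
\end{enumerate}
We do not speed up the exact algorithm, and the last result limits any such
speed-up to a subpolynomial factor. Here PKP differs from KP, which for
polynomially bounded profits can now be solved in time $n+c^{2-\Omega(1)}$ up to
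logarithmic factors (see \cite{SS}).

Several ingredients have predecessors. Propagating witnesses through a knapsack
table was used in \cite{DMZ,Jin}. Nested hitting sets come from distance oracles
\cite{TZ,RTZ}. Our merging procedure combines these two ideas in order to keep
rounding errors from accumulating. The alternative between small sumsets and long
progressions was exploited in \cite{CLMZb}. Exchange arguments based on dense
subset sums appear in \cite{DJM,CLMZa,CLMZd}, and \cite{CLMZd} also works with
lists that are exact in one coordinate. A binary tree of item subsets replaces
random splitting in \cite{Chan26}. The only non-elementary results that we use
without proof are a theorem of Lev \cite{Lev} and a theorem of Abboud, Bringmann,
Hermelin and Shabtay \cite{ABHS}.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:tools} develops
two basic procedures, from which Section~\ref{sec:dp} builds the table.
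Section~\ref{sec:approx} contains the negative and positive results for PKP, and
Section~\ref{sec:concl} lists some open questions.

\section{Notation and problem formulation}\label{sec:notation}

Item $j$ has weight $w_j$, profit $p_j$ and penalty $\pi_j$, all non-negative
integers. We assume $c\ge1$ and $w_j\le c$, and write $w(S)=\sum_{j\in S}w_j$, and
likewise for other item data. The problem is
\[
\mbox{(PKP)}\qquad z^*=\max\{z(S): w(S)\le c\},\qquad
z(S)=p(S)-\max_{j\in S}\pi_j,
\]
with $z(\emptyset)=0$. We number the items so that $\pi_1\le\dots\le\pi_n$, with
ties ordered by non-decreasing profit. The last item of a set is its
\emph{leading item}. Let $z_j$ be the largest profit of a subset of
$\{1,\dots,j-1\}$ with weight at most $c-w_j$. Then
\begin{equation}\label{eq:opt}
z^*=\max\bigl\{0,\ \max_j\,(p_j-\pi_j+z_j)\bigr\}.
\end{equation}

Let $0<\eps\le1$. A set $S$ is an \emph{$\eps$-augmented solution} if
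$w(S)\le(1+\eps)c$ and $z(S)\ge z^*$. It is an \emph{$\eps$-accurate solution} if
$w(S)\le c$ and
\begin{equation}\label{eq:accurate}
z(S)\ge\max\bigl\{0,\ \max_j\,(p_j-\pi_j+(1-\eps)z_j)\bigr\}.
\end{equation}
Inequality (\ref{eq:accurate}) is the guarantee of algorithm $A(\eps)$ in
\cite{DPS}.

Running times count arithmetic operations, including comparisons, rounding and
integer binary logarithms. If $1/\eps$ is an integer, as we may assume, every
number that occurs has $O(\log(n/\eps)+\beta)$ bits, where $\beta$ is the length
of the largest input number. A set produced by dynamic programming is stored as
its totals together with pointers to the parts from which it was formed. A stored
subset of $J$ can then be listed in $\Ot(|J|)$ time.

\section{Generalities and basic procedures}\label{sec:tools}

To treat weights and profits symmetrically, we let item $j$ have a \emph{size}
$a_j\ge0$, which is approximated, and a \emph{value} $b_j$ of either sign, which
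is not. A set $S'$ \emph{$g$-represents} $S$ if
\[
|a(S')-a(S)|\le g\qquad\mbox{and}\qquad b(S')\ge b(S).
\]
A family $g$-represents $S$ if one of its members does. Errors add when
representations are composed. The \emph{$g$-cell} number $k$ is the interval
$[kg,(k+1)g)$. To \emph{thin} a family to $g$-cells is to keep, for each cell, one
member of largest value among those whose size lies in that cell. The thinned
family $g$-represents every member of the original one.

A \emph{$v$-table} on an item set $J$ is a non-empty family of subsets of $J$,
each of size at most $3v$. It is \emph{$g$-valid} if it $g$-represents every
$T\subseteq J$ with $a(T)\le2v$. A \emph{negative} table is a table with respect
to the values $-b_j$. It describes items that are left out.

Throughout Sections~\ref{sec:tools} and~\ref{sec:dp} we fix a range $U$ and an
error $0<\Delta\le U$. We put $R=U/\Delta$ and let $L$ be the smallest positive
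integer with
\begin{equation}\label{eq:L}
2^L\ge 2^{32}L^{11}nR.
\end{equation}
Thus $L=O(\log(2nR))$, and in these sections $\Ot$ hides powers of $L$. The
\emph{dyadic intervals} of a list of $m\le n$ items are the index sets
$\{i2^h+1,\dots,(i+1)2^h\}$ contained in $\{1,\dots,m\}$. They form at most $L$
levels, each consisting of disjoint intervals. Every prefix is a disjoint union of
at most $L$ of them, and every interval of at most $2L$.

\subsection{Adding many items with a small error}

Adding the items of $J$ to a family one by one, and thinning after each item,
causes an error of up to $|J|$ cells. If a valid table for $J$ alone is available,
about the same running time suffices for an error of only $3L$ cells.

\begin{prop}\label{pr:merge}
Let $v\ge6Lg>0$, let $\cH$ be a $v$-table on $J\neq\emptyset$, and let $\cG$ be a
family of sets disjoint from $J$, with $|\cG|,|\cH|\le2^{L-1}$. Let $D$ be the
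number of $g$-cells that contain a number $a(Y)+a(T)$ with $Y\in\cG$,
$T\subseteq J$ and $a(T)\le3v$. In time $\Ot(|J|\,(|\cG|+|\cH|+D))$ one can
compute a family of sets $Y\cup T$, with $Y\in\cG$ and $T\in\cH$, that has the
following property. If $\cH$ is $g$-valid, the family $3Lg$-represents every set
$Y\cup T$ with $Y\in\cG$, $T\subseteq J$ and $a(T)\le v$.

For a negative table the same holds with $Y\cup(J\setminus T)$ in place of
$Y\cup T$, and with $a(T)-a(Y)$ in the definition of $D$.
\end{prop}

\begin{proof}
Write $J=\{1,\dots,m\}$ and $J_t=\{1,\dots,t\}$. For $t=0,\dots,m$, thin the
family $\{T\cap J_t:T\in\cH\}$ to $g$-cells, and denote by $H_t[k]$ its member in
cell $k$, if there is one. A \emph{state} at time $t$ is a pair $(Y,k)$ such that
$Y\in\cG$ and $H_t[k]$ exists. Its \emph{origin} is $Y$, its \emph{position} is
$\lfloor a(Y)/g\rfloor+k$, and its \emph{score} is $b(Y)+b(H_t[k])$. Distinct
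states with the same time and position have distinct origins.

Divide $\cG$ into groups according to the $(v/2)$-cell of $a(Y)$. Procedure
\Merge\ applies Algorithm~\ref{alg:merge} to every group, with $q=6L$.

\begin{algorithm}[ht]
\small
\caption{\Merge, for one group $\cY_0$}\label{alg:merge}
\begin{algorithmic}[1]
\For{rounds $i=0,1,\dots$, as long as $\cY_i\ne\emptyset$}
 \State Retain at time $0$ all states $(Y,0)$ with $Y\in\cY_i$.
 \For{$t=1,\dots,m$}
  \State From each state $(Y,k)$ retained at time $t-1$, generate the states
  $(Y,k')$ at time $t$ with
  $k'-k\in\{0,\lfloor a_t/g\rfloor,\lfloor a_t/g\rfloor+1\}$. Remove duplicates.
  \State At each position retain the $q$ states of largest score (all, if there
  are fewer). If a state is discarded there, record the set of the $q$ retained
  origins.
 \EndFor
 \State Output $Y\cup H_m[k]$ for every state $(Y,k)$ retained at time $m$.
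 \State Greedily choose $\cY_{i+1}\subseteq\cY_i$ meeting all sets recorded in
 this round.
\EndFor
\end{algorithmic}
\end{algorithm}

\emph{Number of rounds.} If round $i$ records no set, then $\cY_{i+1}=\emptyset$.
Otherwise $y=|\cY_i|>q$, and the number $\nu$ of recorded sets is at most
$m|\cG||\cH|\le2^{3L-3}$. The greedy rule repeatedly picks an origin that lies in
the most sets not yet met, hence in at least a fraction $q/y$ of them. It stops
after at most $1+(y/q)\ln\nu\le(y/q)(1+\ln\nu)\le y/2$ picks. Consequently there
are at most $L$ rounds.

\emph{Running time.} The sets $H_t[k]$ are found in $\Ot(m|\cH|)$ time. A state at
position $x$ satisfies
\begin{equation}\label{eq:pos}
xg\le a(Y)+a(H_t[k])<(x+2)g.
\end{equation}
So at most $2D$ positions occur. Moreover, (\ref{eq:pos}) confines $a(Y)$ to an
interval of length $3v+2g$, so each position occurs in $O(1)$ groups. Summed over
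all groups, one time step of one round therefore handles $O(|\cG|+qD)$ states. The
greedy rule takes time near-linear in the total size of the recorded sets.

\emph{Error.} Let $\cH$ be $g$-valid. Fix $Y_0\in\cG$ and $T_0\subseteq J$ with
$a(T_0)\le v$, and consider the group of $Y_0$. Suppose that at the start of round
$i$ we have $Y_i\in\cY_i$ and $T_i\subseteq J$ such that $Y_i\cup T_i$
$3ig$-represents $Y_0\cup T_0$. This is true for $i=0$. As $Y_i$ and $Y_0$ are in
the same group,
\[
a(T_i)\le a(T_0)+|a(Y_0)-a(Y_i)|+3ig\le v+v/2+v/2=2v.
\]
Hence some $T\in\cH$ $g$-represents $T_i$. Put
$k_t=\lfloor a(T\cap J_t)/g\rfloor$. If $(Y_i,k_{t-1})$ is retained at time $t-1$,
then $(Y_i,k_t)$ is generated at time $t$. There are two cases.
\begin{enumerate}
\item All the states $(Y_i,k_t)$ are retained. Then the output $Y_i\cup H_m[k_m]$
$2g$-represents $Y_i\cup T_i$, and so it $(3i+2)g$-represents $Y_0\cup T_0$.
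\item Some state $(Y_i,k_t)$ is discarded. The set recorded at its position
contains some $Y_{i+1}\in\cY_{i+1}$. So there is a state $(Y_{i+1},k)$ at time $t$
with the same position and with score at least $b(Y_i)+b(T\cap J_t)$. Put
$T_{i+1}=H_t[k]\cup(T\setminus J_t)$. Both $a(Y_i)+a(T\cap J_t)$ and
$a(Y_{i+1})+a(H_t[k])$ lie in the interval given by (\ref{eq:pos}). Thus
$Y_{i+1}\cup T_{i+1}$ $2g$-represents $Y_i\cup T$, and our supposition holds for
round $i+1$.
\end{enumerate}
The second case cannot occur in the last round. Hence the first occurs for some
$i\le L-1$, and the error is at most $3Lg$.

Nothing above requires $a(Y)\ge0$. For a negative table, we apply the procedure
with size $-a(Y)$ and value $b(Y)$ for each origin. A pair $(Y,T)$ then has size
$a(J)-a(Y\cup(J\setminus T))$ and value $b(Y\cup(J\setminus T))-b(J)$, which gives
the last assertion.
\end{proof}

\subsection{Dynamic programming over blocks}

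Consider a list of items $1,\dots,m$ in which certain intervals are designated as
\emph{blocks}. A block may carry any number of $v$-tables, ordinary or negative,
each with its own $v\ge6Lg$. The tables need not be valid.

Procedure $\Chain(u,g)$ sets $\cG_0=\{\emptyset\}$ and computes
$\cG_1,\dots,\cG_m$ in turn. For every block $J=\{i+1,\dots,j\}$ ending at $j$, it
collects the sets $Y$ and $Y\cup J$ with $Y\in\cG_i$, and the output of \Merge\
for $\cG_i$ and each table carried by $J$. It deletes the sets of size above $3u$
and thins the rest to $g$-cells. The result is $\cG_j$.

We say that a block $J$ \emph{suits} a set $S$ if one of the following holds:
\begin{itemize}
\item $S\cap J$ is empty or equal to $J$, as is always the case for a singleton;
\item $J$ carries a $g$-valid $v$-table and $a(S\cap J)\le v$;
\item $J$ carries a $g$-valid negative $v$-table and $a(J\setminus S)\le v$.
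\end{itemize}

\begin{prop}\label{pr:chain}
Suppose that all tables and all families $\cG_i$ have at most $2^{L-1}$ members.
Let $S\subseteq\{1,\dots,j\}$, and let $\{1,\dots,j\}$ be a disjoint union of at
most $h$ blocks that suit $S$. If $a(S)+4hLg\le3u$, then $\cG_j$
$4hLg$-represents $S$.
\end{prop}

\begin{proof}
Go through these blocks from left to right, keeping a representative of the part
of $S$ seen so far. By Proposition~\ref{pr:merge}, each block adds at most $3Lg$
to the error, and thinning adds at most $g$. The representative has size at most
$a(S)+4hLg$, so it is never deleted.
\end{proof}

If $u/g=\Ot(R)$, and all tables have $v=O(u)$ and $\Ot(R)$ members, then
$|\cG_i|$ and $D$ are $\Ot(R)$. A block $J$ with $\Ot(1)$ tables is then processed
in $\Ot(|J|R)$ time. We use this bound in Steps~2 and~3 below.

\section{An approximate dynamic programming approach}\label{sec:dp}

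\subsection{Overview}

This section proves the following result.

\begin{theorem}\label{th:table}
Let $n$ items with sizes $a_j\ge0$ and arbitrary values $b_j$ be given in any
order, and let $0<\Delta\le U$. A deterministic algorithm computes families
$\cF_0,\dots,\cF_n$ in $\Ot(nU/\Delta)$ time such that $\cF_j$ consists of
$\Ot(U/\Delta)$ subsets of $\{1,\dots,j\}$ and $\Delta$-represents every
$S\subseteq\{1,\dots,j\}$ with $a(S)\le U$.
\end{theorem}

Procedure \Chain\ turns valid tables for short ranges into a valid table for a
longer range. It cannot simply be used recursively, because the ratio of range to
precision grows by a polylogarithmic factor at each level. In Step~1 we run the
recursion nonetheless, but limit the number of cells actually occupied. We show
that it fails only on item sets whose small subset sums almost fill an interval.
In Step~2 an exchange argument shows that the failed tables are not needed. Both
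steps concern items of similar size, and Step~3 removes this restriction.

\subsection{Step 1: Valid tables or many subset sums}

Call an item set $J$ \emph{$(v,g)$-rich} if there is a number $\alpha$ with
$1\le\alpha\le v/2-2$ such that every real $x\in[\alpha,\alpha+1]$ is within
distance $g$ of $a(Z)$ for some $Z\subseteq J$. Richness will be derived from the
following result.

\begin{theorem}[Lev {\cite[Corollary 1]{Lev}}]\label{th:lev}
Let $\ell,l\ge1$ and $s\ge3$ be integers. Let
$A_1,\dots,A_\ell\subseteq\{0,\dots,l\}$ have at least $s$ elements each, and let
none of them lie in an arithmetic progression with difference greater than $1$. If
$\ell\ge2\lceil(l-1)/(s-2)\rceil$, then $A_1+\dots+A_\ell$ contains $\ell(s-1)$
consecutive integers.
\end{theorem}

\begin{prop}\label{pr:rich}
Consider a list of $m\le n$ items with sizes in $(1/2,1]$. Let $0<g\le1\le v$ and
$v/g\le2^{13}L^7R$. In total time $\Ot(mR)$ one can compute, for every dyadic
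interval $J$, a $v$-table on $J$ with at most $2^{28}L^{11}R$ members that is
$g$-valid unless $J$ is $(v,g)$-rich.
\end{prop}

\begin{proof}
Put
\[
B=12L^2,\quad K=16B,\quad M=\lceil8KBv/g\rceil,\quad
v_d=\frac{v}{K^d},\quad g_d=\frac{g}{(KB)^d}.
\]
Then $M\le2^{15}L^4v/g\le2^{28}L^{11}R\le2^{L-1}$. Let $d^*=O(L)$ be the first $d$
with $v_d\le1/4$. For $d=d^*,\dots,0$ and every dyadic interval $J$ we compute a
$v_d$-table $\cH_d(J)$ with at most $M$ members, and we return the tables
$\cH_0(J)$.

We start with $\cH_{d^*}(J)=\{\emptyset\}$. This table is $g_{d^*}$-valid because
all sizes exceed $2v_{d^*}$. For $d<d^*$ we run $\Chain(v_d,g_{d+1})$ on $J$ and
let $\cH_d(J)$ be its last family. The blocks are the dyadic intervals
$J'\subseteq J$, each carrying $\cH_{d+1}(J')$. This is permitted since
$v_{d+1}/g_{d+1}\ge B\ge6L$.

Call $J$ \emph{crowded} at depth $d$ if the sizes of its subsets of size at most
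$4v_d$ meet more than $M$ of the $g_{d+1}$-cells. If $J$ is not crowded, then
$|\cG_i|\le M$ and $D\le M$ throughout the run, because $3v_d+3v_{d+1}\le4v_d$.
The run then takes $\Ot(|J|M)$ time. If a run exceeds this time bound, or produces
a family $\cG_i$ with more than $M$ members, we stop it and set
$\cH_d(J)=\{\emptyset\}$. The total time is $\Ot(mM)=\Ot(mR)$.

Say that $J$ \emph{fails} at depth $d$ if $\cH_d(J)$ is not $g_d$-valid. We claim
that such an interval is crowded at depth $d$ or contains $K$ disjoint dyadic
intervals that fail at depth $d+1$. Suppose that neither holds, and let
$S\subseteq J$ with $a(S)\le2v_d$. Starting from $J$, halve every non-singleton
interval $J'$ that has $a(S\cap J')>v_{d+1}$ or fails at depth $d+1$. On each of
the at most $L$ levels, fewer than $2K+K$ intervals are halved. So we end with at
most $3KL$ blocks, all of which suit $S$. By Proposition~\ref{pr:chain}, $S$ is
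represented with error $12KL^2g_{d+1}=g_d\le v_d$. This proves the claim.

Now let $J$ fail at depth $0$. Applying the claim repeatedly gives a finite tree
in which every inner node has $K$ children, the nodes of one depth are disjoint
subintervals of $J$, and each leaf is crowded at its depth $d<d^*$. The root is
not crowded, as $4v/g_1+1\le M$. If $n_d$ counts the leaves of depth $d$, then
$\sum_{d\ge1}n_dK^{-d}=1$. Hence $n_d\ge(K/2)^d\ge B^d$ for some $d\ge1$.

Take $\ell=B^d$ leaves of this depth. For the $i$-th of them, let $A_i$ contain
$k$ and $k+1$ whenever the $g_{d+1}$-cell $k$ contains the size of a subset of
that leaf of size at most $4v_d$. Then $|A_i|\ge M+2$, and $A_i$ contains two
consecutive integers. Since
\begin{equation}\label{eq:range}
4v_d/g_{d+1}=B^d\cdot4KBv/g\le\ell M/2
\end{equation}
and $\ell$ is even, Theorem~\ref{th:lev} applies with $l=\ell M/2+1$ and $s=M+2$.
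Multiply the resulting consecutive integers by $g_{d+1}$ and let $[x_0,x_1]$ be
the interval they span. By (\ref{eq:range}) and $d<d^*$,
\[
x_1-x_0\ge\ell Mg_{d+1}\ge8v_d>2,\qquad
x_1\le\ell(4v_d+g_{d+1})\le5v(B/K)^d\le5v/16.
\]
Every $k\in A_i$ has a subset of the $i$-th leaf whose size is within $g_{d+1}$ of
$kg_{d+1}$. As the leaves are disjoint, every point of $[x_0,x_1]$ is within
$(\ell+1)g_{d+1}\le g$ of the size of a subset of $J$. Finally, $\alpha=x_1-1$
satisfies $\alpha\ge1$ and $\alpha+2\le3x_1/2\le v/2$. So $J$ is $(v,g)$-rich.
\end{proof}

Richness depends on the sizes alone. Proposition~\ref{pr:rich} therefore applies
to negative tables as well.

\subsection{Step 2: Items of similar size}

Let all sizes lie in $(1/2,1]$, and order the items from left to right by
non-increasing efficiency $b_j/a_j$. Given a set $S$, let $P$ be the longest
prefix with $a(P)\le a(S)$, so that $0\le a(S)-a(P)<1$. Let $\lambda$ be the
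efficiency of the split item, which is the first item outside $P$. If there is no
such item, then $S=P$ and we let $\lambda$ be the smallest efficiency. With
$r_j=|b_j-\lambda a_j|$, every set $S'$ satisfies
\begin{equation}\label{eq:reduced}
b(S')=b(P)+\lambda\,(a(S')-a(P))-r(S'\triangle P).
\end{equation}
On either side of the end of $P$, the ratio $r_j/a_j$ does not decrease as one
moves outwards.

\begin{prop}\label{pr:exchange}
For $0<g\le1$ there is a set $S'$ that $2g$-represents $S$ and has the following
property, where $X^+=S'\setminus P$ and $X^-=P\setminus S'$. For every $v\ge1$, an
interval $J$ is not $(v,g)$-rich if
\begin{enumerate}
\item[(i)] $J\cap P=\emptyset$ and at least $v$ items of $X^+$ lie to the right of
$J$, or
\item[(ii)] $J\subseteq P$ and at least $v$ items of $X^-$ lie to the left of $J$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $s=a(S)+g$ if $\lambda\ge0$, and $s=a(S)-g$ otherwise. Call $S'$
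\emph{admissible} if $|a(S')-s|\le g$ and $r(S'\triangle P)\le r(S\triangle P)$.
The set $S$ is admissible. Every admissible set has $\lambda(a(S')-a(S))\ge0$, so
it $2g$-represents $S$ by (\ref{eq:reduced}). Choose an admissible $S'$ that
minimizes $a(S'\triangle P)$.

Suppose that (i) holds and that $J$ is rich, with interval $[\alpha,\alpha+1]$.
For $X\subseteq X^-$ put $x(X)=s-a(P)+a(X)$. Then
\[
x(\emptyset)\le2\le\alpha+1,\qquad
x(X^-)=s-a(S')+a(X^+)\ge v/2-1\ge\alpha.
\]
Adding one item changes $x$ by at most $1$, so $x(X)\in[\alpha,\alpha+1]$ for some
$X\subseteq X^-$. Choose $Z\subseteq J$ with $|a(Z)-x(X)|\le g$, and let
$S''=(P\setminus X)\cup Z$. Then $|a(S'')-s|\le g$. Moreover
$a(Z)\le\alpha+2\le v/2$. The items of $X^+$ to the right of $J$ have total size
above $v/2$, and their ratios $r_j/a_j$ are at least those in $J$. Hence
$a(Z)<a(X^+)$ and $r(Z)\le r(X^+)$. Since $S''\triangle P=X\cup Z$, the set $S''$
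is admissible and contradicts the choice of $S'$.

In case (ii), put $x(X)=a(P)-s+a(X)$ for $X\subseteq X^+$. Now
$x(\emptyset)\le1$ and $x(X^+)\ge a(X^-)-g\ge\alpha$. Choose $X$ and $Z$ as
before, and let $S''=(P\setminus Z)\cup X$. We obtain $|a(S'')-s|\le g$,
$a(Z)<a(X^-)$ and $r(Z)\le r(X^-)$, which is the same contradiction.
\end{proof}

\begin{prop}\label{pr:class}
Let $m\le n$ items have sizes in $(\sigma/2,\sigma]$ for some $\sigma>0$. Let
$0<\eta\le u$ and $u/\eta\le32L^4R$. An $\eta$-valid $u$-table on these items, with
at most $2^{13}L^7R$ members, can be computed in $\Ot(mR)$ time.
\end{prop}

\begin{proof}
Scale so that $\sigma=1$, and sort by efficiency. Let $S$ be any set with
$a(S)\le2u$.

If $\eta\ge2$, we take the prefixes of size at most $3u$ and thin them to
$(\eta/2)$-cells. By (\ref{eq:reduced}), $S$ is $1$-represented by $P$ if
$\lambda\le0$ or $S=P$, and by $P$ together with the split item otherwise. This
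prefix has size at most $2u+1\le3u$, so the table is $\eta$-valid.

If $\eta<2$, put $g=\eta/(42L^3)\le1/(6L)$. For each $v=1,2,4,\dots$ up to $6u$ we
have $v/g\le2^{13}L^7R$. So Proposition~\ref{pr:rich} equips every dyadic interval
with a $v$-table and a negative $v$-table. We run $\Chain(u,g)$ with the dyadic
intervals as blocks and return its last family. This takes $\Ot(mR)$ time, and
each family $\cG_i$ has at most $3u/g+1\le2^{13}L^7R$ members.

To prove validity, take $S'$ from Proposition~\ref{pr:exchange}. Both $P$ and $S'$
have size at most $3u$, so $|X^+|,|X^-|\le6u$. Count the items of $X^+$ from the
right, and mark those whose count is a power of two. The marks cut the items
outside $P$ into at most $L$ singletons and $L+1$ gaps. The rightmost gap contains
no item of $S'$. Consider the gap immediately to the left of the mark with count
$v$. It contains fewer than $v$ items of $X^+$, and $v$ such items lie to its
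right. Any dyadic interval $J$ in this gap thus has $a(S'\cap J)\le v$ and is not
$(v,g)$-rich. Its $v$-table is $g$-valid, so $J$ suits $S'$.

Inside $P$ we argue in the same way, counting the items of $X^-$ from the left and
using the negative tables. The leftmost gap is contained in $S'$. Altogether the
list is a disjoint union of at most $2(L+2L(L+1))\le10L^2$ blocks that suit $S'$.
By Proposition~\ref{pr:chain}, $S$ is represented with error at most
$2g+40L^3g\le\eta$.
\end{proof}

\subsection{Step 3: Arbitrary sizes and all prefixes}

\begin{proof}[Proof of Theorem~\ref{th:table}]
Put $\eta_1=\Delta/(4L^2)$ and $\eta_2=\eta_1/(4L^2)$. We first compute an
$\eta_1$-valid $U$-table on each dyadic interval $J$ of the given order.

Rearrange $J$ into the following blocks. Items of size above $2U$ form a block
without a table. Items of size at most $\eta_2/n$ form a block whose table has a
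single member, the set of those with positive value. This is an $\eta_2$-valid
$2U$-table. The other items form one block for each non-empty size class
$(2^{-i}U,2^{1-i}U]$, $i\ge0$. As $2U/\eta_2=32L^4R$, Proposition~\ref{pr:class}
gives an $\eta_2$-valid $2U$-table on each class. There are at most
$\log_2(32L^4nR)+3\le L$ blocks, and they all suit every $S\subseteq J$ with
$a(S)\le2U$. By Proposition~\ref{pr:chain}, $\Chain(U,\eta_2)$ returns the desired
table. This takes $\Ot(|J|R)$ time, and $\Ot(nR)$ time for all $J$ together.

Finally, run $\Chain(U,\eta_1)$ on the items in their given order, with the dyadic
intervals and these tables, and put $\cF_j=\cG_j$. This again takes $\Ot(nR)$
time. In all these runs the families have at most $3U/\eta_2+1\le2^{L-1}$ members.
If $S\subseteq\{1,\dots,j\}$ and $a(S)\le U$, then $\{1,\dots,j\}$ consists of at
most $L$ blocks that suit $S$. So $S$ is represented with error
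$4L^2\eta_1=\Delta$.
\end{proof}

\section{Approximation results}\label{sec:approx}

We begin with the limits on what can be achieved. SETH states that for every
$\xi>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in
$O(2^{(1-\xi)\nu})$ time. It has the following consequence.

\begin{theorem}[Abboud et al.\ {\cite[Corollary 1]{ABHS}}]\label{th:or}
Assume SETH. For all $\xi,\gamma>0$ there is a $\theta>0$ such that no algorithm
decides in $O(N^{1+\gamma-\xi})$ time whether at least one of $N$ given Subset Sum
instances, each with target $O(N^\gamma)$ and at most $\theta\log N$ numbers, has
a solution.
\end{theorem}

The inapproximability proof in \cite{DPS} encodes one Subset Sum instance in PKP.
With $N$ different penalties we can encode $N$ independent instances.

\begin{theorem}\label{th:lower}
Assume SETH and fix $\gamma,\delta>0$. The following hold even when all input
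numbers are polynomially bounded in $n$.
\begin{enumerate}
\item[(i)] No algorithm decides whether $z^*>0$ in $O((nc)^{1-\delta})$ time, even
for $c=n^{\gamma+o(1)}$. In particular, no algorithm with this running time has a
bounded approximation ratio.
\item[(ii)] Neither an $\eps$-augmented nor an $\eps$-accurate solution can be
computed in $O((n/\eps)^{1-\delta})$ time, even for $1/\eps=n^{\gamma+o(1)}$.
\item[(iii)] If $\gamma\ge1$, a feasible solution of value at least $(1-\eps)z^*$
cannot be computed in $O((n/\eps)^{1-\delta})$ time, even for
$1/\eps=n^{\gamma+o(1)}$ and $\min_jp_j\ge\max_j\pi_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $N$ instances as in Theorem~\ref{th:or}, with $\xi=\min\{\delta,\gamma/2\}$.
Let $t_i$ be their targets and $t=\max_it_i$. We may assume that each has at most
$k=O(\log N)$ numbers, all at most $t$.

A standard padding makes the targets equal. Put $Q=\lceil N^\gamma\rceil+(k+1)t$.
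In instance $i$, add $Q$ to every number, append $k$ copies of $Q$, and change the
target to $t_i+kQ$. This preserves solvability, and the numbers now sum to less
than $\tau=(2k+2)Q$. Then append the number $\tau-t_i-kQ$ and change the target to
$\tau$. Every solution must use the new number, so solvability is again preserved.
All numbers now lie in $[Q,\tau]$, and $\tau=N^{\gamma+o(1)}$.

We give two constructions with $n=N^{1+o(1)}$ items, and we use $\eps=1/(6\tau)$.
Any of the excluded algorithms would run on them in time
$N^{(1+\gamma)(1-\delta)+o(1)}=O(N^{1+\gamma-\xi})$. It remains to show that its
output reveals whether some instance is solvable.

\emph{First construction.} Let $c=\tau$. A number $s$ of instance $i$ becomes an
item with weight $s$, profit $is$ and penalty $i\tau-1$. A feasible set whose
leading item comes from instance $i$ has profit at most $i\tau$. Equality holds if
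and only if all its items come from instance $i$ and have total weight $\tau$. So
$z^*=1$ if some instance is solvable, and $z^*=0$ otherwise. This proves (i).
Since $\eps c<1$, an $\eps$-augmented solution is feasible and optimal. This
proves the first half of (ii).

\emph{Second construction.} Let $W=(\tau+2)N$ and $c=2\tau W$. A number $s$ of
instance $i$ becomes an item with weight $s(W-i)$, profit $s$ and penalty $i$. For
each $i$ we add a \emph{filler} with weight $\tau(W+i)$, profit $4\tau+i$ and
penalty $i$.

At most one filler fits. A feasible set without a filler has profit at most
$c/(W-N)\le4\tau$. Consider a feasible set with filler $h$ and largest penalty
$i\ge h$, and let $\Sigma$ be the profit of its other items. The capacity
constraint gives
\[
\Sigma\le\tau\,\frac{W-h}{W-i}=\tau+\frac{\tau(i-h)}{W-i}<\tau+1.
\]
So the value $4\tau+h-i+\Sigma$ of the set is at most $5\tau$. Equality requires
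$h=i$ and $\Sigma=\tau$, and then the capacity forces all other items to come from
instance $i$. Conversely, a solution of instance $i$ together with filler $i$ is
feasible and has value $5\tau$. Hence $z^*=5\tau$ if some instance is solvable,
and $z^*\le5\tau-1$ otherwise.

In the former case $(1-\eps)z^*>5\tau-1$. The filler is the leading item of the
above solution, so an $\eps$-accurate solution has value at least
$4\tau+(1-\eps)\tau>5\tau-1$ as well. This completes (ii). For $\gamma\ge1$ all
profits are at least $Q\ge N$ and all penalties at most $N$, which gives (iii).
\end{proof}

Theorem~\ref{th:table} matches both bounds of part (ii).

\begin{theorem}\label{th:pkp}
For every instance of PKP and every $0<\eps\le1$, an $\eps$-augmented solution and
an $\eps$-accurate solution can be computed deterministically in $\Ot(n/\eps)$
time.
\end{theorem}

\begin{proof}
In both cases we find for each $j$ a set $Y_j\subseteq\{1,\dots,j-1\}$, and we
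return the best among $\emptyset$ and the sets $Y_j\cup\{j\}$.

For an $\eps$-augmented solution, apply Theorem~\ref{th:table} with $a_j=w_j$,
$b_j=p_j$, $U=c$ and $\Delta=\eps c$. Let $Y_j$ be a most profitable member of
$\cF_{j-1}$ with weight at most $(1+\eps)c-w_j$. The representative of a set
attaining $z_j$ is such a member. So $p(Y_j)\ge z_j$, and (\ref{eq:opt}) gives the
claim.

For an $\eps$-accurate solution, we use $a_j=p_j$ and $b_j=-w_j$. For each power
of two $U\ge1$, let $I_U$ be the sublist of items with $\eps U/(4n)<p_j\le U$.
Apply Theorem~\ref{th:table} to every non-empty $I_U$ with $\Delta=\eps U/4$. An
item belongs to $O(\log(2n/\eps))$ sublists, so this takes $\Ot(n/\eps)$ time in
total.

Let $\mu_j$ be the largest profit of an item before $j$ with weight at most
$c-w_j$, or $0$ if there is none. All $\mu_j$ are found in $O(n\log n)$ time with
a search tree on the weights, and $\mu_j\le z_j\le n\mu_j$. If $\mu_j=0$, take
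$Y_j=\emptyset$. Otherwise, for each power of two $U\in[\mu_j,2n\mu_j]$, scan the
family computed for the items of $I_U$ that precede $j$. Let $Y_j$ be a most
profitable scanned set with weight at most $c-w_j$. This takes $\Ot(1/\eps)$ time
for each $j$.

One of these values $U$ satisfies $U/2<z_j\le U$. Restricting a set that attains
$z_j$ to $I_U$ loses a profit of at most $\eps U/4$. Passing to its representative
loses at most another $\eps U/4$ and does not increase the weight. Thus
$p(Y_j)\ge z_j-\eps U/2\ge(1-\eps)z_j$, which gives (\ref{eq:accurate}).
\end{proof}

We close with the special cases of \cite{DPS}. Three of them, namely
$p_j\ge\pi_j$, bounded penalties, and bounded differences $\pi_j-p_j$, fall under
part (i) below. The fourth is part (ii). The accuracies in the proof are chosen as
in \cite{DPS}, and what is new is the running time.

\begin{prop}\label{pr:cases}
PKP has a deterministic FPTAS with running time $\Ot(n/\eps)$ on the instances
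with
\begin{enumerate}
\item[(i)] $\pi_j-p_j\le C$ for all $j$, for a constant $C\ge0$, or
\item[(ii)] $\min_jp_j\ge\rho\max_j\pi_j$, for a constant $\rho\in(1/2,1)$.
\end{enumerate}
In particular, KP has such an FPTAS.
\end{prop}

\begin{proof}
If $z^*=0$, every $\eps$-accurate solution is optimal. Otherwise $z^*\ge1$ and
$z^*=p_j-\pi_j+z_j$ for some $j$. It suffices to show $z_j\le\kappa z^*$ for a
constant $\kappa\ge1$, because an $(\eps/\kappa)$-accurate solution then has value
at least $(1-\eps)z^*$.

In case (i) we have $z_j\le z^*+C\le(C+1)z^*$. In case (ii) we may assume $z_j>0$,
so that $z_j\ge\rho\pi_n$. Then $\pi_j-p_j\le(1-\rho)\pi_n\le z_j(1-\rho)/\rho$,
and $\kappa=\rho/(2\rho-1)$ works. KP is case (i) with all penalties zero.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the knapsack table can be approximated for all prefixes with
only a polylogarithmic loss from rounding. For PKP this gives $\eps$-augmented and
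$\eps$-accurate solutions in $\Ot(n/\eps)$ time. Under SETH these bounds, and the
exact $O(nc)$ bound, are optimal up to subpolynomial factors.

The logarithmic factors in our algorithm are large, and we make no claim about its
performance in practice. Reducing them is a natural next task. Also, part (iii) of
Theorem~\ref{th:lower} shows that the FPTASs of Proposition~\ref{pr:cases} are
optimal only when $1/\eps\ge n^{1-o(1)}$, and it does not apply to the subclass of
bounded penalties or to KP. The best running time in the remaining cases is open.

\end{document}
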